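\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Law}{\operatorname{Law}}

\title{Optimal Homogenization of Station Networks with Incomplete Metadata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a regional climate trend can be recovered from station records with incomplete metadata. Each of $K$ series of length $N$ contains an arbitrary common signal, seasonal means, autocorrelated errors, documented mean shifts, and at most $m$ undocumented shifts of unrestricted sizes. When the undocumented shifts occur at uniformly random times, the minimax error of the trend is of exact order $N^{-3/2}K^{-1/(4m+2)}$. The completeness of the metadata thus sets the exponent of the convergence rate. This rate is attained by a sign-based estimator that never locates a changepoint. In contrast, adjusting each station from its target minus reference series leaves a bias that does not vanish as the network grows. When the changepoint times are only assumed to be staggered across stations, the rate remains polynomial, but $4m+2$ is replaced by $8m+O(1)$.
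\end{abstract}

\section{Introduction}

Homogenization is the removal from climate records of artificial mean shifts, such as those caused by moving a station or replacing a gauge. Its chief purpose is to obtain trustworthy regional trends. Since neighboring stations share their weather, the usual practice is to subtract a reference series from each record, find the changepoints of the difference, and adjust for them (Caussinus and Mestre 2004; Menne and Williams 2005, 2009). Station history logs, called metadata, list some of the changepoint times and omit others.

Li, Lund, and Hewaarachchi (2015) bring metadata into the minimum description length approach of Davis et al.\ (2006); see Jacobs and Chen (2026) for a recent related method. Their Bayesian minimum description length (BMDL) consistently locates shifts of fixed size as a single record lengthens. Metadata helps greatly in their simulations, but in their large sample theory it moves the criterion by only a bounded amount.

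A record cannot be lengthened at will, however, and many shifts are too small to detect. If these shifts tend to share a sign, averaging over stations does not cancel them. Climatologists have found that homogenization removes only part of the resulting trend bias (Venema et al.\ 2015; Lindau and Venema 2018), and Grantham et al.\ (2026) illustrate how missed changepoints distort a fitted trend. This raises two questions. Can any method remove the bias, given enough stations? And how much is metadata worth for that purpose?

This paper answers both. With at most $m$ undocumented changepoints per station, occurring at random times, the best achievable error for the regional trend is of order $N^{-3/2}K^{-1/(4m+2)}$. In other words, $K$ such stations are worth about $K^{1/(2m+1)}$ homogeneous ones. No assumption is made on the climate signal or the shift sizes, and no station need be homogeneous. Station by station adjustment, by the BMDL or any similar rule, is shown to be inconsistent as $K\to\infty$. A polynomial rate is also established for adversarial changepoint times, provided that they are staggered across the network.

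The shifts are incidental parameters in the sense of Neyman and Scott (1948). The closest minimax theory that we know concerns a normal mean when some observations are shifted (Cai and Jin 2010; Kotekal and Gao 2024; see also Diakonikolas et al.\ 2026). If a small fixed fraction of $K$ observations is shifted, Kotekal and Gao show that the optimal error is of order $(\log K)^{-1/2}$. This describes what can be learned here by comparing stations over one stretch of the record. The polynomial rate comes from examining several stretches jointly, as a station can be inhomogeneous on at most $m$ of them. The exponent $1/(4m+2)$ also arises for mixtures with $m+1$ components (Heinrich and Kahn 2018; Wu and Yang 2020). Those results do not apply here, since the number of distinct step functions in a network is unbounded.

Several of our tools have precedents. Trends have been estimated without step detection in geodesy (Blewitt et al.\ 2016), and products of linear forms have been used to describe unions of subspaces (Vidal et al.\ 2005). The lower bounds follow the moment matching method of Lepski et al.\ (1999) and Cai and Low (2011). The new ingredients are a majority identity for sign statistics and a proof that step functions with $m$ changepoints can conceal a trend from all moments of order up to $2m$.

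Section 2 reviews the network model, and Section 3 constructs the estimators. The main results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

\section{A Brief Review of Relative Homogenization}

\subsection{The network model}

We use the two factor model of Caussinus and Mestre (2004), with the seasonality and autocorrelation of Li et al.\ (2015) added. Station $i\in\{1,\dots,K\}$ records
\begin{equation}\label{model}
X_{i,t}=g_t+s_{i,v(t)}+d_{i,t}+\mu_{i,t}+\epsilon_{i,t},\qquad t=1,\dots,N.
\end{equation}
The regional signal $g\in\R^N$ is arbitrary; it may contain weather, trends, and natural shifts. The season of time $t$ is $v(t)$, the period is $T$, and the seasonal means $s_{i,v}$ are unknown.

A vector $\mu$ has a changepoint at $t$ if $\mu_t\neq\mu_{t-1}$. The documented component $d_i$ has changepoints only in a known metadata set $S_i$. The undocumented component $\mu_i$ has at most $m$ changepoints. Shift sizes are unrestricted in both. The $\mu_i$ may be deterministic or random, with a different law at each station. They are independent of one another and of the errors.

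The error series are independent across stations. Each is a zero mean stationary Gaussian series such that, for all $w\in\R^N$ and all lags $h$,
\begin{equation}\label{noise}
\operatorname{Var}(w'\epsilon_i)\ge\sigma^2\|w\|^2,\qquad
|\operatorname{Cov}(\epsilon_{i,t},\epsilon_{i,t+h})|\le\Lambda\sigma^2\rho^{|h|}.
\end{equation}
Here $\Lambda\ge1$ and $0\le\rho<1$. Every causal Gaussian autoregression obeys such bounds. The error laws are unknown and may differ between stations.

A \emph{contrast} is a vector $w\in\R^N$ whose entries sum to zero within each season. Because of the seasonal means, only contrasts $w'g$ can be identified. The \emph{regional trend} $\beta(g)=w_*'g$ is the least squares slope when $g$ is regressed on time and the seasonal indicators. For $N\ge2T$, $w_*$ is a contrast and $\|w_*\|\asymp N^{-3/2}$.

\subsection{Changepoint times}

A shift occurring at all stations at once cannot be told apart from a shift in $g$, so some staggering is needed. Fix $\lambda\ge\max(m,1)$. For an interval $I$ containing $|I|$ times, put
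\[
q(I)=\lambda\left(|I|/N+K^{-1/2}\right).
\]
We assume throughout that
\begin{equation}\label{meta}
\#\{i:S_i\cap I\ne\emptyset\}\le Kq(I)\quad\text{for every interval }I.
\end{equation}
Two conditions on the undocumented changepoints are considered.
\begin{itemize}
\item[(R)] \emph{Random times.} Given the number of changepoints of $\mu_i$ and its sequence of regime means, the changepoint times are a uniformly chosen subset of $\{2,\dots,N\}$ of that size.
\item[(S)] \emph{Staggered times.} For every interval $I$, $\sum_iP(\mu_i\text{ is not constant on }I)\le Kq(I)$.
\end{itemize}
Condition (R) treats undocumented times as the BMDL prior does, but leaves the law of the regime means free. In particular, the shifts may be biased. Condition (S) is implied by (R). It also permits deterministic times and any dependence between times and sizes.

\subsection{Target minus reference adjustments}

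A composite reference for station $i$ is $R_i=\sum_{j\ne i}b_{ij}X_j$, with fixed nonnegative weights summing to one. A changepoint procedure turns $X_i-R_i$ into an adjustment $F_i(X_i-R_i)\in\R^N$, and the adjusted records are averaged:
\begin{equation}\label{adj}
\hat\beta_{\rm adj}=\frac1K\sum_{i=1}^K\beta\{X_i-F_i(X_i-R_i)\}.
\end{equation}
The measurable maps $F_i$ may use the metadata in any way. We require only that $\|F_i(x)\|\le A\|x\|$ for some $A\ge1$ that does not depend on $K$.

The BMDL fit has this property. Let its autoregressive order be $p$ and its prior variance ratio be $\nu_0$. Whichever configuration is selected, the fitted seasonal and regime means minimize a residual sum of squares for the prewhitened data $\hat x$, plus $\nu_0^{-1}$ times the squared norm of the regime means. The fitted regime means therefore have norm at most $\nu_0^{1/2}\|\hat x\|$. Yule-Walker fits are causal, so $\|\hat x\|\le2^p\|x\|$, and one can take $A=\max\{1,2^p(\nu_0N)^{1/2}\}$.

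\section{A Voting Estimator for the Regional Signal}

Fix an error probability $\alpha\in(0,1/4)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m,\lambda,T,\Lambda,\rho$, and $\alpha$. Their values may change from line to line.

\subsection{Localizing a contrast}

A contrast $w$ is first split into contrasts with short supports. Extend $w$ by zeros and set $\Psi_t=\sum_{l\ge0}w_{t+lT}$. Then $\Psi_t=0$ unless $T<t\le N$, and $w_t=\Psi_t-\Psi_{t+T}$. For a level $k\ge0$, put $h_k=N2^{-k}$. For $0\le j\le2^k$, define
\[
\chi_{k,j}(t)=(1-|t/h_k-j|)_+,\qquad
w^{k,j}_t=\chi_{k,j}(t)\Psi_t-\chi_{k,j}(t+T)\Psi_{t+T}.
\]
Each $w^{k,j}$ is a contrast, as its seasonal sums telescope. The usual identities for hat functions give
\begin{equation}\label{refine}
w=\sum_jw^{k,j},\qquad
w^{k,j}=\tfrac12w^{k+1,2j-1}+w^{k+1,2j}+\tfrac12w^{k+1,2j+1},
\end{equation}
where terms with an index out of range are zero.

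Suppose that $h_k\ge T+1$. The support of $w^{k,j}$ lies in $((j-1)h_k-T,(j+1)h_k)$, which contains at most $3h_k$ times. Also $|\Psi_t|\le N^{1/2}\|w\|$, so that $|w^{k,j}_t|\le|w_t|+TN^{1/2}\|w\|/h_k$. Hence
\begin{equation}\label{norm}
\|w^{k,j}\|\le C2^{k/2}\|w\|.
\end{equation}

\subsection{Sign tests}

Set $\ell_0=N/\{8\lambda(4m+1)\}$. A \emph{comb} is a list of $L\le4m+1$ unit norm contrasts $w_1,\dots,w_L$, supported on disjoint intervals $I_1,\dots,I_L$ called windows. Each window contains at most $\ell_0$ times, and the distance $G$ between any two windows satisfies $\rho^G\le1/K$.

For a given comb, retain the $n$ stations that have no metadata time in any window. By \eqref{meta}, $n\ge K/2$ when $K$ is large. Put $Y_{ij}=w_j'X_i$, and let $\sgn(y)$ equal $1$ for $y>0$ and $-1$ otherwise. For $J\subset\{1,\dots,L\}$ and $y\in\R^L$, define
\[
V_J(y)=\frac1n\sum_{i\text{ retained}}\ \prod_{j\in J}\sgn(Y_{ij}-y_j).
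\]
Given a tolerance $\eta$, a candidate $y$ for $\theta=(w_1'g,\dots,w_L'g)'$ passes
\begin{itemize}
\item the \emph{vote test} if $|V_J(\tilde y)|\le\eta$ for all $J$ and all $\tilde y$ that agree with $y$ in at least $m+1$ coordinates belonging to $J$;
\item the \emph{drift test} if some polynomial $Q$ of degree at most $m$ has $|V_{\{j\}}(y)-Q(j)|\le\eta$ for all $j$;
\item the \emph{median test} if $|V_{\{j\}}(y)|\le2q(I_j)+\eta$ for all $j$.
\end{itemize}
The idea behind the vote test is that every station is homogeneous on at least one of any $m+1$ windows. At the true value, that window contributes a fair random sign, which centers the whole product. One need not know which window it is.

\subsection{The estimators}

Let $k_0$ be the smallest level with $3h_{k_0}\le\ell_0$; it depends only on $m$ and $\lambda$. Pieces $w^{k,j}$ that equal zero are ignored. The constant $C_1=C_1(m)$ is given in Lemma \ref{dev} of the Appendix.

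For condition (R), take $\eta=C_1[K^{-1}\log\{(2^{k_0}+1)/\alpha\}]^{1/2}$ and treat each piece $w^{k_0,j}$ separately. Normalize it, and enclose its support in a window of $\ell=\lfloor3h_{k_0}\rfloor$ times. Form a comb from $4m+1$ consecutive translates of this contrast by multiples of $2\ell$, listed in time order and including the original. These fit in the record because $\ell\le\ell_0$. Choose a candidate that passes the vote and drift tests. Its coordinate for the original window, multiplied by $\|w^{k_0,j}\|$, estimates $(w^{k_0,j})'g$. The sum over $j$ is the estimator $\hat\theta_{\rm R}(w)$.

For condition (S), take $\eta=C_1\{(3m+3)K^{-1}\log K\}^{1/2}$, and let $k_1$ be the smallest level with $2^{-k_1}\le\eta^{1/(2m+1)}$. At each level $k\in[k_0,k_1]$, form a comb from every set of $3m+1$ normalized pieces $w^{k,j}$ whose indices $j$ are congruent modulo 4. Choose $\hat g\in\R^N$ whose contrasts pass the vote test on all these combs, and pass the median test on each comb consisting of one normalized piece of level $k_1$. Set $\hat\theta_{\rm S}(w)=w'\hat g$.

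If no candidate passes, the estimate is zero. Passing is determined by finitely many linear inequalities between the candidate and the data, so the choices can be made measurably. Neither estimator uses $\sigma$ or any autoregressive parameter.

\section{Asymptotic Properties}

Let $\mathcal E_{\rm R}$ be the minimax error for the trend under (R). This is the infimum of all $e$ for which some estimator has $P(|\hat\beta-\beta(g)|>e)\le\alpha$ under every model \eqref{model} that obeys \eqref{noise} and (R). Define $\mathcal E_{\rm S}$ likewise. The metadata sets are fixed and are subject only to \eqref{meta}.

\begin{theorem}[The minimax rate]\label{main}
Suppose that $K\ge C$ and $N\ge C\log K$; when $\rho=0$, the second condition can be replaced by $N\ge C$. Under (R), every contrast $w$ satisfies
\begin{equation}\label{upper}
P\left\{|\hat\theta_{\rm R}(w)-w'g|>C\sigma\|w\|K^{-1/(4m+2)}\right\}\le\alpha.
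\end{equation}
For the regional trend, this rate is optimal:
\[
c\,\sigma N^{-3/2}K^{-1/(4m+2)}\le\mathcal E_{\rm R}\le C\sigma N^{-3/2}K^{-1/(4m+2)}.
\]
\end{theorem}

The case $m=1$ shows where the lower bound comes from. In one network, the climate is constant and every station shifts up by $\Delta/2$ at a random time. In another, the climate warms linearly by $\Delta$ and every station shifts down by $\Delta/2$. The two networks have the same means and covariances. Only third and higher moments separate them, which leads to the rate $K^{-1/6}$. Proposition \ref{match} in the Appendix shows that each further changepoint can conceal two more moments.

Documented changepoints affect only the constants in Theorem \ref{main}, whereas each undocumented one changes the exponent. The next result compares stations whose metadata differ in quality.

\begin{corollary}[The value of metadata]\label{mixed}
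Suppose that (R) holds and that station $i$ is known to have at most $m_i\le m$ undocumented changepoints. Let
\[
K_j=\#\{i:m_i\le j\},\qquad K_{\rm eff}=\max_{0\le j\le m}K_j^{1/(2j+1)}.
\]
Assume that each nonempty subnetwork $\{i:m_i\le j\}$ obeys \eqref{meta} with $K_j$ in place of $K$. If $K_{\rm eff}\ge C$ and $N\ge C\log K$, then the minimax error for the trend is of exact order $\sigma N^{-3/2}K_{\rm eff}^{-1/2}$.
\end{corollary}

Up to constants, $n$ fully documented stations are thus worth $n^3$ stations that may each have one unlisted change, or $n^5$ stations that may each have two. The conventional approach does not attain any of these rates when $m\ge1$.

\begin{theorem}[Inconsistency of station by station adjustment]\label{incons}
Let $m\ge1$, $N\ge2T$, and $K\ge2$. For every estimator of the form \eqref{adj}, there is a model obeying (R), with independent errors, under which
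\[
|E\hat\beta_{\rm adj}-\beta(g)|\ge c\,\sigma N^{-3/2}(A\sqrt N)^{-1/(2m)}.
\]
This bound does not depend on $K$. For fixed $N$, $\hat\beta_{\rm adj}$ is inconsistent as $K\to\infty$.
\end{theorem}

Hence, no choice of penalty, prior, or composite reference removes the bias in \eqref{adj}, although Theorem \ref{main} shows that the bias can be removed. The final result drops the assumption of random times.

\begin{theorem}[Staggered changepoint times]\label{stag}
Let $m\ge1$, $K\ge C$, and $N\ge\sqrt K$.
\begin{itemize}
\item[(a)] Under (S), every contrast $w$ satisfies
\[
P\left\{|\hat\theta_{\rm S}(w)-w'g|>C\sigma\|w\|(K^{-1}\log K)^{1/(8m+4)}\right\}\le\alpha.
\]
\item[(b)] If $m\ge5$ and $\zeta>0$, then, with constants that also depend on $\zeta$,
\[
\mathcal E_{\rm S}\ge c\,\sigma N^{-3/2}K^{-(1+\zeta)/(8m-32)}.
\]
\end{itemize}
\end{theorem}

Since $\mathcal E_{\rm S}\ge\mathcal E_{\rm R}$, the exponent in part (a) is within a factor of two of optimal for every $m$. Part (b) shows that the loss of this factor is unavoidable as $m$ grows. In particular, (S) is strictly harder than (R) when $m\ge9$.

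\section{Discussion}

This paper found the rate at which a station network determines its regional trend. Shifts that are undetectable in any one record can still be corrected for collectively. The number of stations needed for an error of $\delta\sigma N^{-3/2}$ grows like $\delta^{-(4m+2)}$. Mitchell (1953) estimated about six changes per century at United States stations. With $m=6$ the rate is $K^{-1/26}$, and documenting all but one change at each station improves it to $K^{-1/6}$. In large networks, recovering metadata can therefore be worth far more than adding stations.

Several matters are left open. Under (S), the reciprocal of the exponent is determined only up to an additive constant. The dependence of the constants on $m$ has not been tracked, and no numerical study is given, so the theorems are statements about rates rather than about a particular network. Theorem \ref{incons} does not cover joint fits of all stations or iterated pairwise schemes. Finally, the errors were assumed independent across stations once the common signal is removed. Spatially varying signals would require further work.

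\begin{thebibliography}{99}\small
\bibitem{a1} Blewitt, G., Kreemer, C., Hammond, W. C., and Gazeaux, J. (2016), ``MIDAS Robust Trend Estimator for Accurate GPS Station Velocities without Step Detection,'' \emph{Journal of Geophysical Research: Solid Earth}, 121, 2054--2068.
\bibitem{a2} Cai, T. T. and Jin, J. (2010), ``Optimal Rates of Convergence for Estimating the Null Density and Proportion of Nonnull Effects in Large-Scale Multiple Testing,'' \emph{Annals of Statistics}, 38, 100--145.
\bibitem{a3} Cai, T. T. and Low, M. G. (2011), ``Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional,'' \emph{Annals of Statistics}, 39, 1012--1041.
\bibitem{a4} Caussinus, H. and Mestre, O. (2004), ``Detection and Correction of Artificial Shifts in Climate Series,'' \emph{Journal of the Royal Statistical Society, Series C}, 53, 405--425.
\bibitem{a5} Davis, R. A., Lee, T. C. M., and Rodriguez-Yam, G. A. (2006), ``Structural Break Estimation for Nonstationary Time Series Models,'' \emph{Journal of the American Statistical Association}, 101, 223--239.
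\bibitem{a6} Devroye, L. and Lugosi, G. (2001), \emph{Combinatorial Methods in Density Estimation}, Springer.
\bibitem{a7} Diakonikolas, I., Iakovidis, G., Kane, D. M., and Liu, S. (2026), ``Sample Complexity Bounds for Robust Mean Estimation with Mean-Shift Contamination,'' arXiv:2602.22130.
\bibitem{a8} Grantham, M., Shi, X., and Clarke, B. (2026), ``Changepoint Detection as Model Selection: A General Framework,'' arXiv:2601.22481.
\bibitem{a9} Heinrich, P. and Kahn, J. (2018), ``Strong Identifiability and Optimal Minimax Rates for Finite Mixture Estimation,'' \emph{Annals of Statistics}, 46, 2844--2870.
\bibitem{a10} Jacobs, J. and Chen, S. (2026), ``Pi-Change: A Prior-Informed Multiple Change Point Detection Algorithm,'' arXiv:2605.01003.
\bibitem{a11} Kotekal, S. and Gao, C. (2024), ``Optimal Estimation of the Null Distribution in Large-Scale Inference,'' arXiv:2401.06350.
\bibitem{a12} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), ``On Estimation of the $L_r$ Norm of a Regression Function,'' \emph{Probability Theory and Related Fields}, 113, 221--253.
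\bibitem{a13} Li, Y., Lund, R., and Hewaarachchi, A. (2015), ``Multiple Changepoint Detection with Partial Information on Changepoint Times,'' arXiv:1511.07238.
\bibitem{a14} Lindau, R. and Venema, V. (2018), ``On the Reduction of Trend Errors by the ANOVA Joint Correction Scheme Used in Homogenization of Climate Station Records,'' \emph{International Journal of Climatology}, 38, 5255--5271.
\bibitem{a15} Macdonald, I. G. (1995), \emph{Symmetric Functions and Hall Polynomials}, Oxford University Press, 2nd ed.
\bibitem{a16} Menne, M. J. and Williams, C. N. (2005), ``Detection of Undocumented Changepoints Using Multiple Test Statistics and Composite Reference Series,'' \emph{Journal of Climate}, 18, 4271--4286.
\bibitem{a17} Menne, M. J. and Williams, C. N. (2009), ``Homogenization of Temperature Series via Pairwise Comparisons,'' \emph{Journal of Climate}, 22, 1700--1717.
\bibitem{a18} Mitchell, J. M. (1953), ``On the Causes of Instrumentally Observed Secular Temperature Trends,'' \emph{Journal of Meteorology}, 10, 244--261.
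\bibitem{a19} Neyman, J. and Scott, E. L. (1948), ``Consistent Estimates Based on Partially Consistent Observations,'' \emph{Econometrica}, 16, 1--32.
\bibitem{a20} Venema, V., Jones, P., Lindau, R., and Osborn, T. (2015), ``Is the Global Mean Land Surface Temperature Trend Too Low?'' \emph{EMS Annual Meeting Abstracts}, 12, EMS2015-557.
\bibitem{a21} Vidal, R., Ma, Y., and Sastry, S. (2005), ``Generalized Principal Component Analysis (GPCA),'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 27, 1945--1959.
\bibitem{a22} Wu, Y. and Yang, P. (2020), ``Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments,'' \emph{Annals of Statistics}, 48, 1981--2007.
\end{thebibliography}

\appendix
\section{Theoretical Results and Proofs}

Section A.1 studies the sign statistics. Sections A.2 and A.3 develop the tools for the lower bounds, and Sections A.4--A.6 prove the theorems. By scaling, we take $\sigma=1$ throughout.

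\subsection{Behavior of the sign statistics}

Fix a comb, and let $K$ be large. For a retained station,
\[
Y_{ij}=\theta_j+w_j'\mu_i+e_{ij},\qquad e_{ij}=w_j'\epsilon_i.
\]
Call window $j$ \emph{clean} for station $i$ if $\mu_i$ is constant on $I_j$. In that case $w_j'\mu_i=0$. Each station has at most $m$ windows that are not clean.

By \eqref{noise}, $1\le\operatorname{Var}(e_{ij})\le\Lambda(1+\rho)/(1-\rho)$. The density of $e_{ij}$ is therefore at most $1/2$ everywhere, and at least some $\kappa=\kappa(\Lambda,\rho)>0$ on $[-1,1]$. Let $\bar P$ be the probability obtained by making $e_{i1},\dots,e_{iL}$ independent while keeping their marginal laws. Let $\bar V_J(y)$ be the expectation of $V_J(y)$ under $\bar P$.

\begin{lemma}\label{dev}
There is a constant $C_1=C_1(m)$ such that, for $x\ge1$ and $\eta=C_1(x/K)^{1/2}$, the event
\[
\Omega=\Big\{\sup_{J,y}|V_J(y)-\bar V_J(y)|\le\eta\Big\}
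\]
has probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}
The entries of $w_j$ are at most one in absolute value. Thus, for $j\ne j'$,
\[
|\operatorname{Cov}(e_{ij},e_{ij'})|\le\Lambda(1-\rho)^{-2}/K.
\]
By Pinsker's inequality for normal laws, the law of $(e_{ij})_{j\le L}$ is within $C/K$ of the product of its marginals in total variation. Hence $|EV_J(y)-\bar V_J(y)|\le K^{-1/2}$ for large $K$.

Each product of signs is a linear combination of indicators of lower orthants in $\R^L$, with absolute coefficients summing to at most $3^L$. Lower orthants have Vapnik-Chervonenkis dimension $L$. For such a class, the expected uniform deviation of an average over $n$ independent observations is at most a universal multiple of $(L/n)^{1/2}$ (Devroye and Lugosi 2001, Chapters 3--4; the symmetrization and chaining argument does not use identical distributions). Finally, one station changes $\sup|V_J-EV_J|$ by at most $2/n$. The bounded differences inequality and $n\ge K/2$ finish the proof.
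\end{proof}

\begin{lemma}\label{vote}
On $\Omega$, the true value $\theta$ passes the vote test. Moreover, there is a constant $C_2$ with the following property. If $\delta=C_2\eta^{1/(2m+1)}\le1$, then on $\Omega$, every $y$ that passes the vote test has $|y_j-\theta_j|>\delta$ for at most $3m$ indices $j$.
\end{lemma}

\begin{proof}
Let $\tilde y$ agree with $\theta$ in $m+1$ coordinates belonging to $J$. Given $\mu_i$, one of these windows is clean. Under $\bar P$, its factor $\sgn(e_{ij})$ has mean zero and is independent of the other factors. Thus $\bar V_J(\tilde y)=0$, and $\theta$ passes.

Now let $y$ pass, and take $|J|=2m+1$. In probabilities under $\bar P$, $y$ is treated as fixed. Let $B_{i,J}$ be the event that $\min(\theta_j,y_j)<Y_{ij}\le\max(\theta_j,y_j)$ for all $j\in J$. Then
\begin{equation}\label{majority}
\prod_{j\in J}\{\sgn(Y_{ij}-\theta_j)-\sgn(Y_{ij}-y_j)\}=\pm2^{2m+1}\mathbf 1(B_{i,J}),
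\end{equation}
where the sign does not depend on $i$. The left side expands into $2^{2m+1}$ products. Each has a threshold vector $\tilde y$ that agrees with $\theta$ or with $y$ on a majority of $J$, that is, in at least $m+1$ coordinates. In the first case $\bar V_J(\tilde y)=0$. In the second, $|\bar V_J(\tilde y)|\le2\eta$ on $\Omega$. Averaging \eqref{majority} gives
\begin{equation}\label{band}
\frac1n\sum_i\bar P(B_{i,J})\le2\eta.
\end{equation}

Suppose that $3m+1$ indices have $|y_j-\theta_j|>\delta$. Given $\mu_i$, some $2m+1$ of these windows are clean. For that set $J$, the conditional probability of $B_{i,J}$ is at least $(\kappa\delta)^{2m+1}$. Summing \eqref{band} over all subsets of size $2m+1$ of the $3m+1$ indices yields
\[
(\kappa\delta)^{2m+1}\le2\binom{3m+1}{m}\eta.
\]
This is false if $C_2$ is large enough.
\end{proof}

\begin{lemma}\label{single}
Under (S), $|\bar V_{\{j\}}(\theta)|\le2q(I_j)$, and for all $y$,
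\begin{equation}\label{twosided}
\kappa\min(|y_j-\theta_j|,1)\le|\bar V_{\{j\}}(y)-\bar V_{\{j\}}(\theta)|\le|y_j-\theta_j|.
\end{equation}
Under (R), if the comb consists of equally spaced translates of one contrast, then $\bar V_{\{j\}}(\theta)$ is a polynomial in $j$ of degree at most $m$.
\end{lemma}

\begin{proof}
Since $n\ge K/2$, the probability that window $j$ is not clean, averaged over the retained stations, is at most $2q(I_j)\le1/2$. This gives the first claim. The middle term in \eqref{twosided} is twice the average probability that $Y_{ij}$ lies between $\theta_j$ and $y_j$. The upper density bound gives the right inequality. The lower density bound, applied when the window is clean, gives the left one.

For the last claim, condition on the number $r\le m$ of changepoints of $\mu_i$ and on its regime means. Consider the translate with window $\{a+1,\dots,a+\ell\}$. Its inner product with $\mu_i$ is a function, not depending on $a$, of two quantities: the number $k$ of changepoints in $\{2,\dots,a+1\}$, and the set $B\subset\{2,\dots,\ell\}$ such that $a+B$ lists the changepoints in $\{a+2,\dots,a+\ell\}$. The pair $(k,B)$ has probability
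\[
\binom ak\binom{N-a-\ell}{r-k-|B|}\Big/\binom{N-1}{r}.
\]
For $0\le a\le N-\ell$, this is a polynomial in $a$ of degree at most $r$. By stationarity, the law of the noise term does not depend on $a$. The expected sign is therefore a polynomial in $a$ of degree at most $m$. Averaging over the conditioning and over stations preserves this property.
\end{proof}

\subsection{Matching the moments of step functions}

Let $\mathcal F_D$ be the space of real polynomials in variables $p_1,p_2,\dots$ of weighted degree at most $D$, where $p_k$ has weight $k$. For $f\in\mathcal F_D$, a real $y$, and a real vector $a$ of any length, write
\[
f(y;a)=f\Big(y+\sum_ja_j,\ \sum_ja_j^2,\ \sum_ja_j^3,\ \dots\Big).
\]
In the application, $y$ is a trend and $a$ lists the shift sizes.

\begin{lemma}\label{nosep}
If $f\in\mathcal F_{2m}$ and $f(0;a)\le0\le f(1;a)$ for all $a\in\R^m$, then $f=0$.
\end{lemma}

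\begin{proof}
We use induction on $m$. When $m=0$, $f$ is a constant and the claim is clear. For $m\ge1$, expand
\[
f(p_1+x,p_2+x^2,\dots)=\sum_{k=0}^{2m}x^kf_k(p_1,p_2,\dots),\qquad f_k\in\mathcal F_{2m-k}.
\]
Then $f(y;(a,x))=\sum_kx^kf_k(y;a)$. Suppose that some $f_k$ with $k\ge2$ is nonzero, and take the largest such $k$. Dividing by $x^k$ and letting $x\to+\infty$ gives $f_k(0;a)\le0\le f_k(1;a)$ for all $a\in\R^{m-1}$. Since $f_k\in\mathcal F_{2m-2}$, the induction hypothesis forces $f_k=0$, a contradiction. Hence $f_k=0$ for all $k\ge2$.

It follows that $f(0;a)$, as a symmetric polynomial in $2m$ variables, has degree at most one in each variable. It is thus a linear combination $\sum_{k=0}^{2m}c_k\mathrm e_k(a)$ of elementary symmetric polynomials. The first $2m$ power sums of $2m$ variables are algebraically independent (Macdonald 1995, Section I.2). Therefore $f=\sum_kc_k\mathrm e_k$ in $\mathcal F_{2m}$, where the $\mathrm e_k$ are expressed through Newton's identity
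\[
\sum_k\mathrm e_kz^k=\exp\Big\{\sum_{k\ge1}(-1)^{k-1}p_kz^k/k\Big\}.
\]
This identity gives $\sum_k\mathrm e_k(y;a)z^k=e^{yz}\prod_j(1+a_jz)$. With $Q(y)=\sum_{k=0}^{2m}c_ky^k/k!$, we obtain
\[
f(y;a)=\sum_{j=0}^mQ^{(j)}(y)\,\mathrm e_j(a),\qquad a\in\R^m.
\]

For $y=0$ and for $y=1$, this function of $a$ is affine in each coordinate and bounded on one side, so it is constant. Thus $Q^{(j)}(0)=Q^{(j)}(1)=0$ for $1\le j\le m$. The polynomial $Q'$ has degree at most $2m-1$ and has $2m$ zeros counted with multiplicity, so $Q'=0$. Hence $f=c_0$, and $c_0\le0\le c_0$.
\end{proof}

Let $Z,Z_1,\dots,Z_m$ be independent and identically distributed bounded random vectors in $\R^N$, with mean $z$. For a finite measure $\pi$ on $\R^m$, define
\[
\mathcal L_y(\pi)=\int\Law\Big(yz+\sum_{j=1}^ma_jZ_j\Big)\,\pi(da).
\]
Write $[x]$ for the point mass at $x$. A signed measure is \emph{$D$-null} if it integrates every polynomial of degree at most $D$ to zero.

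\begin{proposition}\label{match}
The following measures on $\R^m$ exist, and can be chosen independently of $N$ and of the law of $Z$.
\begin{itemize}
\item[(i)] Finitely supported probability measures $\pi_0,\pi_1$ such that $\mathcal L_0(\pi_0)-\mathcal L_1(\pi_1)$ is $2m$-null.
\item[(ii)] For $s\in[0,1]$ and each sign, nonnegative measures $\pi_{0,s}^\pm,\pi_{1,s}^\pm$ on a fixed finite set, with weights polynomial in $s$, such that
\[
\pm[sz]-\mathcal L_0(\pi_{0,s}^\pm)+\mathcal L_1(\pi_{1,s}^\pm)\quad\text{is $2m$-null.}
\]
\end{itemize}
\end{proposition}

\begin{proof}
The vector $yz+\sum_ja_jZ_j$ has mean $(y+\sum_ja_j)z$. For $k\ge2$, its $k$th cumulant tensor is $\sum_ja_j^k$ times that of $Z$. By the formula for moments in terms of cumulants, the expectation of a polynomial of degree at most $2m$ in this vector equals $f(y;a)$ for some $f\in\mathcal F_{2m}$.

Consider the convex cone in the dual of $\mathcal F_{2m}$ generated by the functionals $f\mapsto f(0;a)$ and $f\mapsto-f(1;a)$, for $a\in\R^m$. In finite dimensions, a convex cone other than the whole space lies in a closed half-space through the origin. Lemma \ref{nosep} rules this out. Every linear functional $\Phi$ on $\mathcal F_{2m}$ can therefore be written as
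\begin{equation}\label{cone}
\Phi(f)=\int f(0;a)\,\pi(da)-\int f(1;a)\,\tilde\pi(da),
\end{equation}
with $\pi$ and $\tilde\pi$ nonnegative and finitely supported.

For (i), take $\Phi(f)=f(1;0)$. Setting $f=1$ shows that $\pi$ and $\tilde\pi+[0]$ have the same positive mass; normalize them. For (ii), write $f(s;0)=\sum_{j=0}^{2m}s^j\Phi_j(f)$. Apply \eqref{cone} to each $\pm\Phi_j$, and add the resulting measures with the nonnegative weights $s^j$.
\end{proof}

\subsection{Comparing Gaussian mixtures}

The next lemma is a dimension-free form of the standard moment comparison. Let $\epsilon\sim{\rm N}(0,I_N)$ and $L_x=\exp(x'\epsilon-\|x\|^2/2)$. For a finite signed measure $\nu$ with bounded support, let $|\nu|$ denote its total variation norm, and put
\[
\|\nu\|_*=\Big\{E\Big(\int L_x\,\nu(dx)\Big)^4\Big\}^{1/4}.
\]
The Hellinger distance $H$ between densities $f_0$ and $f_1$ is given by $H^2=\int(\sqrt{f_0}-\sqrt{f_1})^2$.

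\begin{lemma}\label{gauss}
(i) Let $\nu$ be $D$-null and supported on $\{\|x\|\le b\}$, with $b\le1$. Let $\xi$ be supported on the unit ball. Then $\|\xi*\nu\|_*\le C_D|\xi||\nu|b^{D+1}$, where $C_D$ depends only on $D$.

(ii) If $\nu_0,\nu_1$ are probability measures on the unit ball, then the Hellinger distance between $\nu_0*{\rm N}(0,I_N)$ and $\nu_1*{\rm N}(0,I_N)$ is at most $e^{3/4}\|\nu_0-\nu_1\|_*$.
\end{lemma}

\begin{proof}
Let ${\rm He}_k$ be the $k$th Hermite polynomial. For $\|y\|\le1$, $0<\|x\|\le b$, and $0\le s\le1$,
\[
\frac{\partial^{D+1}}{\partial s^{D+1}}L_{y+sx}
=\|x\|^{D+1}\,{\rm He}_{D+1}\left\{\frac{x'(\epsilon-y-sx)}{\|x\|}\right\}L_{y+sx}.
\]
The argument of the Hermite polynomial is normal, with unit variance and mean in $[-2,2]$. Also $EL_{y+sx}^8\le e^{112}$. By the Cauchy-Schwarz inequality, the derivative has $L^4$ norm at most $C_Db^{D+1}$. The Taylor polynomial of degree $D$ of $x\mapsto L_{y+x}$ integrates to zero under $\nu$. Minkowski's inequality, applied to the remainder, gives (i).

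For (ii), let $M_j=\int L_x\,\nu_j(dx)$. Then
\[
H^2\le E\{(M_0-M_1)^2/M_0\}\le\|\nu_0-\nu_1\|_*^2(EM_0^{-2})^{1/2}.
\]
Jensen's inequality gives $EM_0^{-2}\le\sup_{\|x\|\le1}e^{3\|x\|^2}=e^3$.
\end{proof}

All lower bounds compare two models with $s_i=0$, $d_i=0$, and independent ${\rm N}(0,1)$ errors. These choices are admissible for any metadata sets. Squared Hellinger distance is subadditive over independent stations. If the sum over stations is at most $1/4$, the two laws of the data are within $1/2$ in total variation. Every estimator then errs by at least half the difference between the two trends, with probability at least $1/4$, under one of the models. We call this the two point argument.

Below, $x_\tau$ denotes the vector with entries $N^{-1/2}\mathbf 1(t\ge\tau)$, so that $\|x_\tau\|\le1$.

\subsection{A proof of Theorem \ref{main} and Corollary \ref{mixed}}

\begin{proof}[The upper bound]
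The windows used by $\hat\theta_{\rm R}$ are at distance at least $\ell\ge cN$ from one another. The condition on $N$ ensures that they form combs. By Lemma \ref{dev}, with probability at least $1-\alpha$, $\Omega$ holds for all of the at most $2^{k_0}+1$ combs. Work on this event and fix one comb.

By Lemmas \ref{vote} and \ref{single}, $\theta$ passes the vote and drift tests, so a candidate $y$ is selected. Put
\[
\Delta_j=\bar V_{\{j\}}(y)-\bar V_{\{j\}}(\theta),\qquad\delta=C_2\eta^{1/(2m+1)}.
\]
The drift test and Lemma \ref{single} give a polynomial $Q$ of degree at most $m$ with $|\Delta_j-Q(j)|\le2\eta$ for all $j$. By Lemma \ref{vote}, at least $m+1$ of the $4m+1$ indices have $|y_j-\theta_j|\le\delta$. At these indices, \eqref{twosided} gives $|Q(j)|\le\delta+2\eta$.

Lagrange interpolation from these indices shows that $|\Delta_j|\le C\delta$ for every $j$. When $K$ is large, the left inequality in \eqref{twosided} then yields
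\[
\max_j|y_j-\theta_j|\le C\delta\le CK^{-1/(4m+2)}.
\]
Summing over the pieces of $w$ and using \eqref{refine} and \eqref{norm} proves \eqref{upper}. Taking $w=w_*$ bounds $\mathcal E_{\rm R}$ from above.
\end{proof}

\begin{proof}[The lower bound]
Apply Proposition \ref{match}(i) with $Z=\delta x_\tau$, where $\tau$ is uniform on $\{2,\dots,N\}$ and $\delta>0$ is now a small free parameter. The mean $z$ is linear in time, with slope
\[
\beta(z)=\frac{\delta}{\sqrt N(N-1)}\ge\delta N^{-3/2}.
\]
For $y\in\{0,1\}$, define model $y$ by
\begin{equation}\label{two}
g=yz,\qquad\mu_i=\sum_{j=1}^ma_{ij}Z_{ij},\qquad(a_{i1},\dots,a_{im})\sim\pi_y.
\end{equation}
Here the $Z_{ij}$ are copies of $Z$, and these copies and the $K$ coefficient vectors are all independent. Each $\mu_i$ has at most $m$ changepoints. It starts at zero and its increments are exchangeable. Given the ordered list of nonzero increments, their positions are therefore uniform, so (R) holds.

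Under model $y$, $g+\mu_i$ has law $\mathcal L_y(\pi_y)$ and norm at most $C\delta$. By Lemma \ref{gauss} with $\xi=[0]$, the two laws of $X_i$ satisfy
\begin{equation}\label{hell}
H^2\le C\delta^{4m+2}.
\end{equation}
Take $\delta=cK^{-1/(4m+2)}$ and apply the two point argument.
\end{proof}

\begin{proof}[A proof of Corollary \ref{mixed}]
For the upper bound, apply Theorem \ref{main} to a subnetwork that attains $K_{\rm eff}$. For the lower bound, use \eqref{two} with $m_i$ in place of $m$ at station $i$. The signal $z$ does not depend on $m_i$. Take $\delta=cK_{\rm eff}^{-1/2}$ with $c\le1$. By \eqref{hell}, the squared Hellinger distances sum to at most
\[
C\sum_{j=0}^mK_j\delta^{4j+2}\le C(m+1)c^2.
\]
This is below $1/4$ when $c$ is small.
\end{proof}

\subsection{A proof of Theorem \ref{incons}}

\begin{proof}
Use the two models in \eqref{two}, with expectations $E_0$ and $E_1$. The vectors $U_i=g+\mu_i$ are independent, and their moments up to order $2m$ agree under the two models. The moments of $U_i-\sum_jb_{ij}U_j$ up to order $2m$ then agree as well, and this vector has norm at most $C\delta$.

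The noise in $X_i-R_i$ is ${\rm N}(0,I_N)$ plus an independent normal vector. Adding independent noise cannot increase Hellinger distance. By Lemma \ref{gauss}, the two laws of $X_i-R_i$ satisfy $H\le C\delta^{2m+1}$, whatever the size of the reference.

Let $G_i=\beta\{F_i(X_i-R_i)\}$. Under either model, $EG_i^2\le CA^2N\|w_*\|^2$. The Cauchy-Schwarz inequality gives
\[
|E_0G_i-E_1G_i|\le H(2E_0G_i^2+2E_1G_i^2)^{1/2}\le CA\sqrt N\,\delta^{2m+1}N^{-3/2}.
\]
Since $E_0X_i=E_1X_i$, the same bound holds for $|E_0\hat\beta_{\rm adj}-E_1\hat\beta_{\rm adj}|$. The true trends differ by at least $\delta N^{-3/2}$. If $\delta=c(A\sqrt N)^{-1/(2m)}$ with $c$ small, one of the two biases is therefore at least $\delta N^{-3/2}/4$ in absolute value.

The signal and station laws in the two models do not depend on $K$, and $E\hat\beta_{\rm adj}^2$ is bounded in $K$ under each. Consistency under both models would make both biases tend to zero by uniform integrability, which is impossible.
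\end{proof}

\subsection{A proof of Theorem \ref{stag}}

\begin{proof}[A proof of part (a)]
Since $m\ge1$ and $N\ge\sqrt K$, we have $h_{k_1}\ge cK^{1/3}$. Pieces of level $k$ whose indices are congruent modulo 4 have windows at distance at least $h_k$. The lists used by $\hat\theta_{\rm S}$ are thus combs for large $K$, and there are at most $K^{3m+2}$ of them. By Lemma \ref{dev}, $\Omega$ holds for all of them with probability at least $1-1/K$. On this event, $g$ passes every test by Lemmas \ref{vote} and \ref{single}, so $\hat g$ exists.

Put $u=\hat g-g$ and $\delta=C_2\eta^{1/(2m+1)}\asymp2^{-k_1}$. Call a piece \emph{bad} if $|(w^{k,j})'u|>\delta\|w^{k,j}\|$. By Lemma \ref{vote}, each level has at most $3m$ bad pieces in each residue class, and hence at most $12m$ in all. At level $k_1$, the median test and Lemma \ref{single} give, for every $j$,
\begin{equation}\label{last}
|(w^{k_1,j})'u|\le C(2^{-k_1}+\eta)\|w^{k_1,j}\|\le C\delta\|w^{k_1,j}\|.
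\end{equation}

Start from $w=\sum_jw^{k_0,j}$. For $k=k_0,\dots,k_1-1$ in turn, replace each bad piece of level $k$ by its refinement in \eqref{refine}, and collect terms. All coefficients stay in $[0,1]$, because the weights that a piece receives from the preceding level sum to one. At each level above $k_0$, at most $36m$ pieces have a nonzero coefficient. Every piece in the final sum is either not bad or of level $k_1$. By \eqref{norm} and \eqref{last},
\[
|w'u|\le C\delta\|w\|\sum_{k=k_0}^{k_1}2^{k/2}\le C\|w\|\delta^{1/2}.
\]
Since $\delta\asymp(K^{-1}\log K)^{1/(4m+2)}$, this is the claim.
\end{proof}

\begin{proof}[A proof of part (b)]
We hide a very steep ramp in $g$. The ramp is first traded for rare large shifts, an idea also used in the lower bound of Kotekal and Gao (2024); here it is applied on many time scales at once. What remains of the ramp involves so few stations that they can all have changepoints inside it without violating (S). Proposition \ref{match}(ii) conceals that remainder.

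\emph{Step 1: the ramp.} Let $k$ be a large integer with $N\ge4^k$. Put $r=2^{-k}$ and $\delta=r^{1+\zeta}$. For $k\le l\le2k$, let $J_l$ be the set of integers in
\[
(N/2+N2^{-l},\ N/2+2N2^{-l}].
\]
These sets are disjoint, and $|J_l|\ge N2^{-l-1}$. Let the $\tau_l$ be independent and uniform on $J_l$, and define $u=\delta Ex_{\tau_{2k}}$.

The weight $w_{*,t}$ is proportional to $t$ minus the mean time of its season, and that mean is within $T$ of $N/2$. Hence $\beta(x_\tau)\ge cN^{-3/2}$ for $N/2<\tau\le3N/4$ and large $N$. In particular,
\begin{equation}\label{sep}
\beta(u)\ge c\delta N^{-3/2}.
\end{equation}

\emph{Step 2: rare shifts.} Let $\gamma\in(0,1]$ be a constant to be chosen in Step 4. Set
\[
W_k=\gamma^{-1}\delta2^kx_{\tau_k},\qquad
W_l=\gamma^{-1}\delta2^l(x_{\tau_l}-x_{\tau_{l-1}})\quad(k<l\le2k).
\]
Each $W_l$ has at most two changepoints, and $u=\sum_l\gamma2^{-l}EW_l$ by telescoping. Since $\|x_{\tau_l}-x_{\tau_{l-1}}\|^2\le3\cdot2^{-l}$, we have $\|W_l\|\le\sqrt3\,r^\zeta/\gamma$ for all $l$.

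Fix $D\ge1$ with $\zeta(D+1)\ge4m$. Choose $c_0,\dots,c_D$ such that $\sum_jc_jQ(j)=Q'(0)$ for all univariate polynomials $Q$ of degree at most $D$. With $c_j^\pm=\max(\pm c_j,0)$, define
\[
\nu_\pm=\sum_{l=k}^{2k}\gamma2^{-l}\sum_{j=0}^Dc_j^\pm\Law(jW_l),\qquad\nu=\nu_+-\nu_-.
\]
The measures $\nu_\pm$ have mass at most $C\gamma r$. For every polynomial $Q$ on $\R^N$ of degree at most $D$,
\begin{equation}\label{deriv}
\int Q(x+y)\,\nu(dy)=u'\nabla Q(x).
\end{equation}

For $0\le s\le1$, put $\nu_s=(1-s)\nu_++s\nu_-$ and $M_s=[su]*([0]+\nu_s)$. By \eqref{deriv},
\[
\frac d{ds}\int Q\,dM_s=\int Q\,d(M_s*\nu)-\int Q\,d([su]*\nu)=\int Q\,d([su]*\nu_s*\nu).
\]
Let $\xi_s^\pm=\nu_s*\nu_\pm$. These are nonnegative measures of mass at most $C\gamma^2r^2$, carried by vectors with at most four changepoints. Integrating over $s$ shows that
\begin{equation}\label{rem}
M_1-M_0=\int_0^1[su]*(\xi_s^+-\xi_s^-)\,ds+\Gamma_1,
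\end{equation}
where $\Gamma_1$ is $D$-null. It has bounded total variation and is supported on a ball of radius $Cr^\zeta$. Lemma \ref{gauss}(i) gives $\|\Gamma_1\|_*\le Cr^{4m}$.

\emph{Step 3: the remainder.} Let $m'=m-5$, and let $\omega$ be uniform on $J_{2k}$. Conditionally on $\omega$, apply Proposition \ref{match}(ii) with $m'$ in place of $m$ and with $Z=\delta(x_\tau-x_\omega)$, where $\tau$ is an independent uniform element of $J_{2k}$. Then $z=u-\delta x_\omega$ and $\|Z\|\le\delta r\le r^2$. The resulting $2m'$-null measure has bounded total variation and is supported on a ball of radius $Cr^2$.

Translate this measure by $s\delta x_\omega$ and average over $\omega$. The result is
\[
\pm[su]-A_{0,s}^\pm+[u]*A_{1,s}^\pm,
\]
where, for $y\in\{0,1\}$,
\[
A_{y,s}^\pm=\int\Law\Big\{(s-y)\delta x_\omega+\sum_{j=1}^{m'}a_jZ_j\Big\}\,\pi_{y,s}^\pm(da).
\]
These measures are nonnegative and have bounded mass. Their changepoints lie among $m'+1$ times, each uniform on $J_{2k}$. Define
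\[
A_y=\int_0^1(\xi_s^+*A_{y,s}^++\xi_s^-*A_{y,s}^-)\,ds.
\]
The integral in \eqref{rem} equals $A_0-[u]*A_1+\Gamma_2$, where $\Gamma_2$ has total mass zero. Apply Lemma \ref{gauss}(i) for each $s$, $\omega$, and sign, with $\xi=\xi_s^\pm*[s\delta x_\omega]$. This gives
\[
\|\Gamma_2\|_*\le Cr^2(r^2)^{2m'+1}=Cr^{4m-16}.
\]
Rearranging \eqref{rem} yields
\begin{equation}\label{final}
[u]*([0]+\nu_-+A_1)-([0]+\nu_++A_0)=\Gamma_1+\Gamma_2.
\end{equation}

\emph{Step 4: the two models.} The right side of \eqref{final} has total mass zero. Thus $[0]+\nu_++A_0$ and $[0]+\nu_-+A_1$ have the same mass, which is at least one. Normalize them to probability measures $\Pi_0$ and $\Pi_1$. In model $y$, let $g=yu$ and draw the $\mu_i$ independently from $\Pi_y$. Each $\mu_i$ has at most $4+(m'+1)=m$ changepoints.

To verify (S), fix $t\in J_l$; no changepoints occur outside these sets. Under $\nu_\pm$, the vectors with a changepoint at $t$ have mass at most $C\gamma2^{-l}/|J_l|\le C\gamma/N$. The same bound holds under $\xi_s^\pm$. Under $A_y$, the additional $m'+1$ times contribute mass at most $C\gamma^2r^2/|J_{2k}|\le C\gamma/N$. The constants in these bounds do not depend on $\gamma$. Choosing $\gamma$ small makes the probability of a changepoint at any given time at most $\lambda/N$, so (S) holds.

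For large $k$, $\Pi_0$ and $[u]*\Pi_1$ are supported on the unit ball. By \eqref{final} and Lemma \ref{gauss}(ii), the two laws of $X_i$ have $H^2\le Cr^{8m-32}$. Let $k$ be the smallest integer for which $CKr^{8m-32}\le1/4$. Then $r\asymp K^{-1/(8m-32)}$. As $m\ge5$, we have $4^k\le CK^{1/4}\le N$ for large $K$, as Step 1 requires. The two point argument and \eqref{sep} now give
\[
\mathcal E_{\rm S}\ge cr^{1+\zeta}N^{-3/2}\ge cN^{-3/2}K^{-(1+\zeta)/(8m-32)}.\qedhere
\]
\end{proof}

\end{document}
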